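# When Is a Span of Fair Classifiers Fair? A Classification of Feature Distributions in Dimension at Least Five

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distributed fair learning framework of Hu, Liu, Wang and Lan trains a model in the span of hypotheses that a third party has certified as fair. Spans preserve zero covariance. We determine when they preserve exact statistical parity.

We consider linear threshold classifiers, demographic attributes defined by halfspaces, and features in dimension $p\ge5$ that give no mass to any hyperplane through the origin. We prove that spans preserve parity for all such attributes if and only if, after a linear change of coordinates, the direction of the feature vector belongs to one of three explicit families. For every other distribution, some attribute admits three perfectly fair hypotheses whose sum predicts it without error. The families contain the Gaussian and centered elliptical laws, and also unexpected members such as the density proportional to $(1+x_1)^2e^{-\|x\|^2/2}$. Our main tool is a one-bit form of Maxwell's characterization of the Gaussian law, proved under the same assumptions on the features.

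## I. Introduction

A learner who may not see demographic data cannot check whether its model is fair. Hu et al. [1] propose to divide the work. A data center draws random hypotheses, and a third party reports which of them have covariance at most $\rho$ in absolute value with the demographic attribute. The center then fits a linear combination of the $k$ reported hypotheses.

The design rests on the principle that combining fair hypotheses gives a fair model. For the covariance of real-valued scores, this follows from linearity [1, Lemma 3]. Statistical parity, however, concerns thresholded predictions. It is reached in [1, Theorem 4] through a quadrant dependence assumption, with a bound proportional to $\sqrt k\,\|\alpha\|\rho$ for coefficients $\alpha$.

The natural improvement is to let the third party test statistical parity itself, or a better linear statistic, and to drop the assumption. We determine how far this can go. Throughout, we assume that $p\ge5$, that hyperplanes through the origin have no mass, and that the attribute is a halfspace of the features.

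We first list all feature distributions under which the exactly fair classifiers form a linear space for every such attribute. There are three families. If the model has an intercept, only Gaussian features qualify. For the two families without an intercept, a bound of the form in [1] holds at every tolerance $\rho$.

Outside the list the principle fails completely. For some attribute, three hypotheses with disparity $0$ sum to one with disparity $1$. If the features have full support, then no linear statistic certifies exact parity for that attribute either.

The classification comes from a result in probability. Maxwell's theorem derives the Gaussian law from the independence of orthogonal projections. We assume only that their *signs* are independent. Independence of every three such signs forces a Gaussian direction. Independence of every two allows further solutions, and we find all of them.

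Section II reviews related work and Section III fixes notation. Section IV constructs the families, Section V states the theorems, Section VI gives examples and Section VII concludes. Proofs are in the Appendix.

## II. Related Work

### A. Fairness Surrogates and Composition

Zafar et al. [2] use covariance as a surrogate for parity, and Olfat and Aswani [3] match moments to obtain fair subspaces. Belrose et al. [4] show that equal group means are equivalent to parity in expectation for all linear scores. That equivalence does not cover thresholded scores.

Lohaus et al. [5] give examples in which surrogates are satisfied by unfair classifiers. Dwork and Ilvento [6] show that fairness can fail under composition, and Kearns et al. [7] show that it can fail on intersections of groups. These works exhibit failures. We know of no earlier characterization of the distributions under which taking spans is safe.

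### B. Characterizations of the Gaussian Law

The theorems of Maxwell, Kac and Bernstein assume that real-valued linear forms are independent [8], [9]. Eaton [10] characterizes spherical laws through conditional means of orthogonal projections. Our hypothesis uses one bit of each projection and no moments. To our knowledge, the resulting classification is new.

We borrow two classical ideas. One is that an additive orthogonality relation should come from an inner product, as in Birkhoff and von Neumann [11] and James [12]. The other is to study a measure through spherical harmonics and the symmetries of its sections, as in geometric tomography [13], [14].

## III. Notations

Let $x\in\mathbb R^p$ be the feature vector, and call $x/\|x\|$ its *direction*. Unless stated otherwise, we assume

$$p\ge5,\qquad \Pr(v^Tx=0)=0\ \text{ for all }v\ne0. \tag{1}$$

A hypothesis $w\in\mathbb R^p$ predicts $f_w=\mathbf 1\{w^Tx>0\}$. An intercept is modeled by a coordinate of $x$ equal to $1$.

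Write $s_v=\mathbf 1\{v^Tx>0\}$. We call $s_v$ a *linear attribute* if it is not almost surely constant. The disparity of $w$, measured on the population, is

$$\mathrm{SP}_v(w)=\big|\Pr(f_w=1\mid s_v=1)-\Pr(f_w=1\mid s_v=0)\big|.$$

For any $v$, let $Z_v$ be the set of $w$ for which $f_w$ and $s_v$ are independent. For a linear attribute, this is the set where $\mathrm{SP}_v=0$. It is closed under scalar multiples, and $w\in Z_v$ if and only if $v\in Z_w$.

We say $x$ has the **span property** if every $Z_v$ is a linear subspace. This depends only on the direction of $x$, and it is preserved by invertible linear maps. We say $x$ has *full support* if every nonempty open cone $\Gamma$ with $\Gamma=-\Gamma$ has positive probability.

Let $S$ be the unit sphere and $S_v=S\cap v^\perp$. For $v\in S$, put

$$\sigma_v=\operatorname{sgn}(v^Tx),\qquad g(v)=\mathbb E\,\sigma_v .$$

By (1), $g$ is continuous and odd, and $\mathbb E\,\sigma_v\sigma_w$ is continuous in $(v,w)$. Finally, $\gamma$ is the standard normal density on $\mathbb R^p$, and $\Psi(t)=\sqrt{2/\pi}\int_0^te^{-u^2/2}du$.

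## IV. Three Families of Feature Distributions

### A. Gaussian Features with an Intercept

We say $x$ is of **type A** if its direction is distributed as that of $(1,z)$, where $z\sim\mathcal N(0,I_{p-1})$.

### B. Features That Are Uniform up to Sign

We say $x$ is of **type B** if its direction, multiplied by an independent uniform sign, is uniform on $S$, and $g(v)g(w)=0$ whenever $v\perp w$.

Rotation-invariant laws are of type B, with $g=0$. Section VI gives infinitely many others.

### C. Tilted Gaussian Features

For $a\in\mathbb R^p$ and $\kappa\in\mathbb R$, define

$$q_{a,\kappa}(x)=1+e^{-\kappa\|a\|^2/2}\,\frac{\sinh(\sqrt\kappa\,a^Tx)}{\sqrt\kappa}+\frac{e^{-\kappa\|a\|^2/2}\cosh(\sqrt\kappa\,a^Tx)-1}{\kappa}.$$

This extends to an entire function of $\kappa$ that is real for real $\kappa$. At $\kappa=1$, the function $q_{a,\kappa}\gamma$ is the density of $\mathcal N(a,I)$. At $\kappa=0$,

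$$q_{a,0}(x)=\tfrac12\big[(1+a^Tx)^2+1-\|a\|^2\big].$$

We say $x$ is of **type C** if the law of its direction is the image of the signed measure $q_{a,\kappa}\gamma$ under $x\mapsto x/\|x\|$. With respect to the uniform law on $S$, this image has density

$$\varrho(u)=\mathbb E\,q_{a,\kappa}(\|z\|u),\qquad z\sim\mathcal N(0,I_p).$$

The parameters are admissible when $\varrho\ge0$. For each $\kappa$ this holds for all small $a$, since $\varrho\to1$ uniformly as $a\to0$. Note that $\varrho$ is an entire function of $a^Tu$, with positive derivative at $0$.

The family has the following product structure.

**Lemma 1.** *Let $e_1,e_2,e_3$ be orthonormal, and let $\psi_i$ be an odd measurable function of $e_i^Tx$ with polynomial growth. Write $\langle\psi\rangle=\int\psi\,q_{a,\kappa}\gamma\,dx$. Then $\langle1\rangle=1$ and*

$$\langle\psi_1\psi_2\rangle=\langle\psi_1\rangle\langle\psi_2\rangle,\qquad \langle\psi_1\psi_2\psi_3\rangle=\kappa\,\langle\psi_1\rangle\langle\psi_2\rangle\langle\psi_3\rangle. \tag{2}$$

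*Moreover, for $v\in S$,*

$$\langle\sigma_v\rangle=\sqrt{2/\pi}\int_0^{a^Tv}e^{-\kappa t^2/2}\,dt. \tag{3}$$

## V. Theoretical Analysis

### A. Preliminaries

We use four published facts.

**(F1)** Let $V$ be a real vector space of finite dimension at least $3$. Let $U\mapsto U^\circ$ be an inclusion-reversing involution on its subspaces with $U\cap U^\circ=\{0\}$. Then it is orthogonal complementation for some inner product [11].

**(F2)** If $\xi,\eta$ are independent and $\xi+\eta,\xi-\eta$ are independent, then $\xi$ and $\eta$ are normal, possibly degenerate [9].

**(F3)** The spaces $\mathcal H_\ell$ of spherical harmonics are pairwise inequivalent irreducible representations of $O(p)$, and their span is dense in $C(S)$. An even finite measure $\nu$ on a sphere is determined by the function $y\mapsto\int|y^Tx|\,d\nu(x)$ [13].

**(F4)** Every smooth odd function on $S$ has the form $v\mapsto\int_S\operatorname{sgn}(v^Tu)\phi(u)\,du$ for a smooth odd $\phi$ [15].

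### B. Theoretical Properties of Independent Signs

The signs of orthogonal projections are pairwise independent exactly when

$$\mathbb E\,\sigma_v\sigma_w=g(v)g(w)\qquad\text{for all orthogonal }v,w\in S. \tag{4}$$

We solve this equation in three steps. The first shows that correlations of signs determine a law on the sphere.

**Lemma 2.** *Let $1\le j<p$, and let $\tau$ be a finite signed measure on $S$. Suppose $\int\prod_{i\le j}\operatorname{sgn}(e_i^Tu)\,d\tau(u)=0$ for all orthonormal $e_1,\dots,e_j$. Then $\tau$ annihilates $\mathcal H_j,\mathcal H_{j+2},\mathcal H_{j+4},\dots$*

The second step is the main one. It extracts an axis of symmetry from (4), without assuming a density.

**Lemma 3.** *Assume (1) and (4), and suppose $g(v)g(w)\ne0$ for some orthogonal pair. Then $g(v)=M(e^Tv)$ for a unit vector $e$ and a continuous odd function $M$ on $[-1,1]$.*

The third step identifies the profile.

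**Lemma 4.** *In Lemma 3, $M(t)=c\int_0^te^{-\kappa_0u^2/2}du$ for some $c\ne0$ and $\kappa_0\in\mathbb R$.*

Together they give the one-bit Maxwell theorem.

**Theorem 5.** *Assume (1).*

1. *The signs of every two orthogonal projections of $x$ are independent if and only if $x$ is of type B or C.*
2. *The signs of every three orthogonal projections are mutually independent if and only if the direction of $x$ is distributed as that of $\mathcal N(a,I)$ for some $a$.*

### C. Theoretical Properties of Fair Spans

Any hypothesis can be made fair by adding a multiple of the attribute's normal vector.

**Lemma 6.** *Let $s_v$ be a linear attribute. For every $w$ there is $t\in\mathbb R$ with $w+tv\in Z_v$. If $x$ has full support, then $t$ is unique, and any hyperplane through the origin that is contained in $Z_v$ equals $Z_v$.*

Our main result is the classification.

**Theorem 7.** *Assume (1). Then $x$ has the span property if and only if some invertible linear image of $x$ is of type A, B or C. If $x=(1,z)$, it has the span property if and only if $z$ is Gaussian.*

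Every distribution outside this list suffers the largest possible violation.

**Corollary 8.** *Assume (1), and suppose no invertible linear image of $x$ is of type A, B or C. Then there are a linear attribute $s_v$ and hypotheses $h_1,h_2,h_3$ with*

$$\mathrm{SP}_v(h_1)=\mathrm{SP}_v(h_2)=\mathrm{SP}_v(h_3)=0,\qquad \mathrm{SP}_v(h_1+h_2+h_3)=1 .$$

*If $x$ has full support, this holds for all $v$ in a nonempty open set. For each of these $v$, every hyperplane through the origin contains a hypothesis with positive disparity.*

So for these distributions, no bound on the disparity of a combination in terms of $(k,\alpha,\rho)$ can tend to zero with $\rho$, even if the third party tests parity directly. The last sentence of the corollary covers every test of the form $|c^Th|\le\rho$, including the covariance test. Such a test accepts an unfair classifier even at $\rho=0$.

For types B and C, the form of the bound in [1] survives without quadrant dependence.

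**Proposition 9.** *Let $x$ be of type B or C. There is a constant $L$, depending only on its law, with the following property. Let $s_v$ be a linear attribute with group probabilities $\pi_0,\pi_1$, and let $h_1,\dots,h_k$ be unit vectors with $\mathrm{SP}_v(h_t)\le\rho$. Then every nonzero $w=\sum_t\alpha_th_t$ satisfies*

$$\mathrm{SP}_v(w)\le L\,\frac{\sqrt k\,\|\alpha\|\,\rho}{\|w\|\,\pi_0\pi_1}.$$

*For type B one can take $L=\pi/2$.*

Asking also for fairness on intersections removes the non-Gaussian directions.

**Theorem 10.** *Assume (1). The following are equivalent.*

1. *The vector $x$ has the span property, and every $f_w$ that is independent of each of two linear attributes is independent of the pair.*
2. *The direction of $x$ is distributed as that of a Gaussian vector, with arbitrary mean and possibly singular covariance.*

**Remark 11.** Some restriction on the dimension is needed. For $p=2$, Lemma 6 gives the span property to every law with full support and no mass on lines through the origin. Our results extend to $p=4$ when the direction has a continuous density (Appendix K). We do not settle $p=3$, or $p=4$ without that assumption.

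## VI. Examples

**A non-Gaussian law on which the covariance test is exact.** Let $x$ have density $\frac12(1+x_1)^2\gamma(x)$. This is type C with $\kappa=0$ and $a=(1,0,\dots,0)$. By (2), $\operatorname{cov}(w^Tx,s_v)=0$ for $w\perp v$, while $\operatorname{cov}(v^Tx,s_v)>0$. So at $\rho=0$ the test of [1] accepts exactly $v^\perp$, and every model in this space has zero disparity.

Quadrant dependence of the score and the attribute does not explain this. For orthonormal $v,w$ with $v_1w_1\neq0$, Gaussian integration gives

$$\operatorname{cov}\big((w^Tx)^2,\sigma_v\big)=-\sqrt{2/\pi}\;v_1w_1^2\ne0 .$$

The score and the attribute are therefore uncorrelated but dependent, which is impossible under quadrant dependence [16]. By (2) and Theorem 10, the direction of $x$ is not that of any Gaussian vector.

**An infinite-dimensional family.** Take any smooth odd $g_0$ supported in $\{v\in S:|v_1|>1/\sqrt2\}$. This set contains no orthogonal pair. Let $\phi$ be the function given by (F4). For small $\epsilon$, the density $1+\epsilon\phi$ on $S$ is of type B.

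**The effect of an intercept.** Centered multivariate $t$ features have the span property, being linear images of type B. By Theorem 7, they lose it when an intercept is added.

**Kernel features.** In each of the three types, the direction has a density. Suppose $x$ satisfies (1) and is a $C^1$ function of an input of dimension less than $p-1$, as with a smooth kernel evaluated at many training points. Then its direction has no density, and Corollary 8 applies.

## VII. Conclusion

Under assumption (1), we classified the feature distributions for which spans preserve exact statistical parity for all linear attributes. They form three families. Outside them, three fair hypotheses can reproduce an attribute exactly. The remaining low-dimensional cases and a quantitative stability version of the classification are open.

## Appendix

### A. Proof of Lemma 1

First let $\kappa>0$, and put $\lambda=\kappa^{-1/2}$ and $\theta=\sqrt\kappa\,a$. Then

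$$q_{a,\kappa}\gamma=(1-\lambda^2)\,\mathcal N(0,I)+\frac{\lambda^2+\lambda}2\,\mathcal N(\theta,I)+\frac{\lambda^2-\lambda}2\,\mathcal N(-\theta,I).$$

The weights sum to $1$. Under each of the three Gaussians the $\psi_i$ are independent, with means $0$, $A_i$ and $-A_i$ respectively, for some numbers $A_i$. Hence

$$\langle\psi_i\rangle=\lambda A_i,\qquad\langle\psi_1\psi_2\rangle=\lambda^2A_1A_2,\qquad\langle\psi_1\psi_2\psi_3\rangle=\lambda A_1A_2A_3 .$$

This gives (2). Also $\langle\sigma_v\rangle=\lambda\Psi(\theta^Tv)$, which is (3).

For complex $\kappa$ in a bounded set, $|q_{a,\kappa}(x)|\le Ce^{C\|x\|}$. So both sides of each identity are entire in $\kappa$, and the identities hold for all $\kappa$. ∎

### B. Proof of Lemma 2

Map $\psi\in L^2(S)$ to the function $Q\mapsto\int\psi(Qu)\,d\tau(u)$. By Minkowski's inequality, this is a bounded map into $L^2(O(p))$. Its kernel is closed and rotation invariant, so by (F3) it is the closed sum of some of the $\mathcal H_\ell$.

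The kernel contains $\psi(u)=\prod_{i\le j}\operatorname{sgn}u_i$. It therefore suffices to show that $\psi$ is not orthogonal to $\mathcal H_{j+2n}$ for any $n\ge0$.

Let $\zeta=(1,\dots,1,\mathrm i\sqrt j,0,\dots,0)$, with $j$ ones. Since $\zeta^T\zeta=0$, every power of $\zeta^Tx$ is harmonic. For $z\sim\mathcal N(0,I)$,

$$\mathbb E\big[\psi(z)e^{t\zeta^Tz}\big]=\big(e^{t^2/2}\Psi(t)\big)^je^{-jt^2/2}=\Psi(t)^j .$$

The coefficient of $t^{2n+1}$ in $\Psi$ has sign $(-1)^n$. So all contributions to the coefficient of $t^{j+2n}$ in $\Psi^j$ have the same sign. It follows that $\mathbb E[\psi(z)(\zeta^Tz)^{j+2n}]\ne0$, and polar coordinates give the claim. ∎

### C. Proof of Lemma 3

We may assume $\|x\|=1$. Given $x$, draw a uniformly random orthonormal pair $(v,w)$ in $x^\perp$. "Almost every" will refer to this experiment. Let $\nu_v$ be the conditional law of $x$ given $v$, which lives on $S_v$. Put

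$$b(v)=\mathbb E[x\mid v],\qquad\Pi=\operatorname{span}(v,w).$$

Let $K_v$ be the group of orthogonal maps fixing $v$ and $b(v)$. Let $G$ be the closed group of orthogonal maps preserving $g$. We will show that $G$ contains all rotations about an axis.

**Step 1: two integration formulas.** Let $Q=(e_1,\dots,e_p)$ be a Haar-distributed orthonormal frame. Let $X_{ij}$ be differentiation along the flow that rotates $e_i$ toward $e_j$ and fixes the frame vectors other than these two. These flows preserve Haar measure.

Fix $x$ and write $x_i=e_i^Tx$, so that $X_{ij}x_i=x_j$. Put $\psi=\operatorname{sgn}x_2-g(e_2)$. For every smooth function $\chi$ on $O(p)$,

$$\mathbb E_Q\big[(X_{13}\chi)\,\psi\operatorname{sgn}x_1\big]=-c_1\,\mathbb E_Q[\chi\,\psi\,x_3\mid x_1=0], \tag{5}$$

$$\mathbb E_Q\big[(X_{13}X_{24}\chi)\operatorname{sgn}x_1\operatorname{sgn}x_2\big]=c_2\,\mathbb E_Q[\chi\,x_3x_4\mid x_1=x_2=0], \tag{6}$$

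where $c_1,c_2>0$ depend only on $p$. The conditioning means that $e_1$, or the pair $(e_1,e_2)$, is uniform in $x^\perp$, and that the frame is completed uniformly.

To prove these formulas, replace each sign that is to be differentiated by a smooth approximation whose derivative tends to $2\delta_0$. Integrate by parts, noting that $\psi$ is constant along $X_{13}$. The densities of $x_1$ and $(x_1,x_2)$ are positive and continuous at $0$, and the conditional laws of $Q$ are weakly continuous there. The remaining integrands are bounded and almost surely continuous under the limiting laws. We may therefore pass to the limit.

**Step 2: every section has an axis.** Average (5) over $x$. The left side vanishes by (4). On the right side, $(x,e_1)$ has the law of $(x,v)$, and the rest of the frame is independent of $x$ given $e_1$. Since $\chi$ is arbitrary, for almost every $v$,

$$\int(u^Tx)\operatorname{sgn}(y^Tx)\,d\nu_v(x)=g(y)\,u^Tb(v) \tag{7}$$

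for Haar-almost all orthonormal $y,u\in v^\perp$.

Define $N_v(y)=\int|y^Tx|\,d\nu_v(x)$ on $S_v$. This function is Lipschitz. For almost every $y$, the left side of (7) is its derivative in direction $u$. The right side is continuous, so $N_v$ is $C^1$, with spherical gradient

$$\nabla N_v(y)=g(y)\big(b(v)-(b(v)^Ty)\,y\big). \tag{8}$$

The orbits of $K_v$ in $S_v$ are connected, and this gradient is orthogonal to them. So $N_v$ is $K_v$-invariant. For almost every $v$ we obtain two conclusions.

- **(a)** By (F3), the symmetrization of $\nu_v$ under $x\mapsto-x$ is $K_v$-invariant.
- **(b)** By (8), if $b(v)\ne0$, then the restriction of $g$ to $S_v$ is $K_v$-invariant.

**Step 3: comparing the axes of different sections.** Given $(x,\Pi)$, the pair $(v,w)$ is a uniform orthonormal basis of $\Pi$. Hence

$$W(\Pi):=\mathbb E[xx^T\mid v,w]$$

depends only on $\Pi$. We regard it as a symmetric operator on $\Pi^\perp$. Call $\Pi$ *active* if $W(\Pi)$ is not a multiple of the identity.

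Active planes have positive probability. Otherwise the right side of (6), averaged over $x$, equals $c_2\,\mathbb E[\chi\,e_3^TW(\Pi)e_4]=0$. By (4), this gives $X_{13}X_{24}[g(e_1)g(e_2)]=0$ in the sense of distributions. The two flows commute and generate a torus action. The function $g(e_1)g(e_2)$ changes sign under a half turn of either flow, so all its Fourier components have odd frequencies $(j,l)$. On such a component, $X_{13}X_{24}$ acts as multiplication by $-jl\ne0$. Thus $g(e_1)g(e_2)$ vanishes identically, contrary to the hypothesis.

Now fix a typical $v$. By (a), the conditional law of $(xx^T,w)$ is $K_v$-invariant. Averaging over $K_v$ therefore gives a version $W_v(w)$ of $\mathbb E[xx^T\mid v,w]$ that satisfies

$$W_v(Rw)=R\,W_v(w)\,R^T\qquad\text{for all }R\in K_v. \tag{9}$$

In particular, $W_v(w)$ commutes with every orthogonal map fixing $v$, $w$ and $b(v)$.

If $b(v)\in\Pi$, this makes $W_v(w)$ a multiple of the identity on $\Pi^\perp$. Otherwise it has the form $cI+c'uu^T$, where $u$ is the projection of $b(v)$ onto $\Pi^\perp$. If $c'\ne0$, then $\mathbb Ru$ is its only one-dimensional eigenspace, because $\dim\Pi^\perp\ge3$. Therefore, almost surely on the active event,

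$$F(\Pi):=\operatorname{span}(v,w,b(v))$$

is three-dimensional and depends only on $\Pi$.

**Step 4: from sections to the whole sphere.** Take a typical active $\Pi$, and an orthogonal map $R$ that fixes $F(\Pi)$ pointwise. For almost every unit $v\in\Pi$, we have $b(v)\ne0$ and $R\in K_v$. By (b), $g(Ry)=g(y)$ on $S_v$.

By continuity, this holds for every unit $v\in\Pi$. Every $y\in S$ is orthogonal to some such $v$. Hence $R\in G$.

**Step 5: generating the group.** Fix a typical $v$ for which the active event has positive conditional probability. By (9), the conditional law of $w$ restricted to that event is $K_v$-invariant.

By Step 4 and Fubini's theorem, there is a $w\notin\operatorname{span}(v,b(v))$ with the following property. For almost every $R\in K_v$, the group $G$ contains all orthogonal maps fixing $v$, $b(v)$ and $Rw$. Since $G$ is closed, this holds for every $R\in K_v$.

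Put $U_v=\{v,b(v)\}^\perp$. Each unit vector of $U_v$ is orthogonal to some $Rw$, so the reflection along it lies in $G$. These reflections generate $K_v$. We have shown that $K_v\subset G$ almost surely on the active event.

The triples $(x,v,w)$ and $(x,w,v)$ have the same law. So we can choose an active pair for which all these conclusions hold for both $v$ and $w$. The spaces $U_v$ and $U_w$ have dimension $p-2$, and both contain $F(\Pi)^\perp$, of dimension $p-3$. They are distinct, because $w$ is orthogonal to $U_w$ but not to $U_v$. Thus $U=U_v+U_w$ is a hyperplane.

The Lie algebra of $G$ contains $\mathfrak{so}(U_v)$ and $\mathfrak{so}(U_w)$. The first is a maximal subalgebra of $\mathfrak{so}(U)$, since the quotient is its irreducible standard representation. The second is not contained in the first. Hence $G\supset SO(U)$, and the lemma holds with $e\perp U$. ∎

### D. Proof of Lemma 4

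Take $e$ as the first coordinate vector. Let $D=M'$, as a distribution on $(-1,1)$. On the open unit disc with coordinates $(\xi,\eta)$, let $\mathcal R=\xi\partial_\eta-\eta\partial_\xi$. We first show that

$$\mathcal R(D\otimes D)=0. \tag{10}$$

Let $\chi$ be smooth and compactly supported in the disc. Let $(v,w)$ be a uniform orthonormal pair in $\mathbb R^p$, independent of $x$. Then $(v_1,w_1)$ has a smooth positive density on the open disc. Let $\omega$ be $\partial_\xi\partial_\eta\mathcal R\chi$ divided by this density. For $y\ne0$, define

$$\Theta(y)=\mathbb E_{v,w}\big[\omega(v_1,w_1)\operatorname{sgn}(v^Ty)\operatorname{sgn}(w^Ty)\big].$$

This is a continuous function of $y_1/\|y\|$. For $z\sim\mathcal N(0,I)$ and real $t$,

$$\mathbb E\,\Theta(te+z)=\iint\Psi(t\xi)\Psi(t\eta)\,\partial_\xi\partial_\eta\mathcal R\chi=\frac{2t^2}\pi\iint e^{-t^2(\xi^2+\eta^2)/2}\,\mathcal R\chi=0 .$$

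So $\mathbb E[\Theta(z)e^{tz_1}]=0$ for all $t$. Expanding in $t$ and using polar coordinates gives $\int_S\Theta(u)u_1^n\,du=0$ for all $n$. Hence $\Theta$ vanishes identically. By (4),

$$0=\mathbb E\,\Theta(x)=\iint M(\xi)M(\eta)\,\partial_\xi\partial_\eta\mathcal R\chi ,$$

which proves (10).

Suppose $M$ vanishes near $0$. Then $D\otimes D$ vanishes on a strip around a diameter. It is rotation invariant by (10), so it vanishes on the whole disc. The alternating sum of $M\otimes M$ over the four points $(\pm\xi,\pm\eta)$ is then zero. This sum equals $4M(\xi)M(\eta)$. By continuity, $g(v)g(w)=0$ for all orthogonal pairs, a contradiction.

Since $M$ is continuous and $M(0)=0$, it follows that $\eta D(\eta)$ is a nonzero distribution on every interval $(-\epsilon,\epsilon)$. Equation (10) reads

$$\xi D(\xi)\otimes D'(\eta)=D'(\xi)\otimes\eta D(\eta).$$

Test this in $\eta$ against a function supported in $(-\epsilon,\epsilon)$ on which $\eta D$ takes the value $1$. We get $D'=-\kappa_0\xi D$ on $|\xi|<\sqrt{1-\epsilon^2}$, for a real constant $\kappa_0$. So $D=ce^{-\kappa_0\xi^2/2}$ there, with $c\ne0$. The constants are determined near $0$, and letting $\epsilon\to0$ finishes the proof. ∎

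### E. Proof of Theorem 5

*Part 1.* Type C satisfies (4) by Lemma 1. For type B, both sides of (4) are zero.

Conversely, assume (4). If $g(v)g(w)=0$ for all orthogonal pairs, apply Lemma 2 with $j=2$ to the law of the direction. This law annihilates all even harmonics of positive degree, so its symmetrization is uniform. Thus $x$ is of type B.

Otherwise, Lemmas 3 and 4 show that $g$ equals the right side of (3), with $a=c\sqrt{\pi/2}\,e$ and $\kappa=\kappa_0/\|a\|^2$. Let $\tau$ be the law of the direction minus the image of $q_{a,\kappa}\gamma$ on $S$. It has total mass zero. By (2), (3) and (4), it satisfies the hypothesis of Lemma 2 for $j=1$ and $j=2$. So it annihilates all harmonics, and $\tau=0$. Thus $x$ is of type C.

*Part 2.* Orthogonal projections of $\mathcal N(a,I)$ are independent. Conversely, suppose the signs are independent in triples. By Part 1, $x$ is of type B or C.

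For type C, choose an orthonormal triple with every $a^Te_i\ne0$, which is possible unless $a=0$. Then (2) and (3) force $\kappa=1$. If $a=0$, then $q_{a,\kappa}=1$. In both cases the direction is that of $\mathcal N(a,I)$.

For type B, every orthonormal triple has $\mathbb E\,\sigma_{e_1}\sigma_{e_2}\sigma_{e_3}=g(e_1)g(e_2)g(e_3)=0$. By Lemma 2 with $j=3$, the direction has density $1+d^Tu$ for some vector $d$. Then $g(v)$ is a positive multiple of $d^Tv$. The condition $g(v)g(w)=0$ on orthogonal pairs forces $d=0$, so the direction is uniform. ∎

### F. Proof of Lemma 6

If $w\in\mathbb Rv$, the only point of $Z_v$ on the line $w+\mathbb Rv$ is $0$. Otherwise, put

$$d(t)=\Pr(f_{w+tv}=1\mid s_v=1)-\Pr(f_{w+tv}=1\mid s_v=0).$$

This function is continuous, with limits $-1$ and $1$ at $-\infty$ and $\infty$. So it has a zero.

For $t<t'$, let $\Delta$ be the event $f_{w+tv}\ne f_{w+t'v}$. Raising $t$ raises the score when $s_v=1$ and lowers it when $s_v=0$. Hence

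$$d(t')-d(t)=\Pr(\Delta\mid s_v=1)+\Pr(\Delta\mid s_v=0). \tag{11}$$

Under full support this is positive, so the zero is unique.

A hyperplane $H\subset Z_v$ does not contain $v$, so it meets every line $w+\mathbb Rv$. By uniqueness, $H=Z_v$. ∎

### G. Proof of Theorem 7

*Sufficiency.* All three types have full support. For type C, this holds because $\varrho$ is analytic and not identically zero.

For types B and C, Theorem 5 gives $v^\perp\subset Z_v$. For type A, write $\bar v$ for the last $p-1$ coordinates of $v$. A linear attribute has $\bar v\ne0$, and $Z_v$ contains the hyperplane $\{w:\bar w^T\bar v=0\}$. By Lemma 6, $Z_v$ is a hyperplane for every linear attribute. If $s_v$ is constant, then $Z_v=\mathbb R^p$.

*Necessity.* Let $T$ be the set of $v$ for which $s_v$ is almost surely constant. Only a constant is independent of itself, so $T=\bigcap_wZ_w$, which is a subspace. On the unit sphere of $T$, the continuous odd function $g$ takes only the values $\pm1$. Hence $\dim T\le1$.

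For $v\notin T$, the subspace $Z_v$ omits $v$, and it is a hyperplane by Lemma 6. The symmetric relation $w\in Z_v$ descends to $V=\mathbb R^p/T$.

For a subspace $U\subset V$, put $U^\circ=\bigcap_{u\in U}Z_u$. By symmetry and the span property, it suffices to intersect over a basis of $U$. So $\dim U^\circ\ge\dim V-\dim U$. Since $U\cap U^\circ=\{0\}$, equality holds. Together with $U\subset U^{\circ\circ}$, this gives $U=U^{\circ\circ}$. By (F1), the relation is orthogonality for an inner product on $V$.

If $T=\{0\}$, write this inner product as $v^T\Sigma w$. Then $\Sigma^{-1/2}x$ satisfies (4), and it is of type B or C by Theorem 5.

If $\dim T=1$, choose coordinates with $x_1>0$ almost surely, and divide by $x_1$ to get $x=(1,z)$. If $x$ already has this form, no change is needed. Whether $w\in Z_v$ depends only on $\bar v$ and $\bar w$. So if these two vectors are orthogonal for the inner product on $V$, the events $\{\bar v^Tz>c\}$ and $\{\bar w^Tz>c'\}$ are independent for all $c,c'$. That is, $\bar v^Tz$ and $\bar w^Tz$ are independent.

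Apply this to an orthonormal pair and to its sum and difference. By (F2), every linear form in $z$ is normal. So $z$ is Gaussian, and its covariance is nonsingular by (1). Centering and whitening $z$ is an invertible linear map of $(1,z)$, and the result is of type A. This also proves the last assertion of the theorem. ∎

### H. Proof of Corollary 8

By Theorem 7, some $Z_v$ is not a subspace. Then $s_v$ is a linear attribute, and there are $w_1,w_2\in Z_v$ with $w_1+w_2\notin Z_v$. Lemma 6 gives $t\ne0$ with $w_3=w_1+w_2+tv\in Z_v$. The vectors

$$h_1=-w_1/t,\qquad h_2=-w_2/t,\qquad h_3=w_3/t$$

lie in $Z_v$ and sum to $v$. Finally, $\mathrm{SP}_v(v)=1$.

Under full support, Lemma 6 shows that $Z_v$ is a subspace exactly when it contains a hyperplane. The set of nonzero $v$ with this property is closed in $\mathbb R^p\setminus\{0\}$. Indeed, if $v_n\to v\neq0$ and $H_n\subset Z_{v_n}$, then any subsequential limit of the hyperplanes $H_n$ lies in $Z_v$, by continuity. The complement is the required open set. ∎

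### I. Proof of Proposition 9

We claim that there are constants $0<c_-\le c_+$ such that, for all nonzero $w,w'$,

$$c_-\,\angle(w,w')\le\Pr(f_w\ne f_{w'})\le c_+\,\angle(w,w').$$

For type B this holds with $c_\pm=1/\pi$.

For type C, let $\bar\varrho$ be the even part of $\varrho$. When $w$ rotates at unit speed in direction $y$, the probability of disagreement grows at a rate proportional to $\int_{S_w}|y^Tu|\,\bar\varrho(u)\,du$. This rate is continuous in $(w,y)$. By compactness, it suffices to show that $\varrho$ does not vanish identically on any $S_w$.

If $a^Tu$ is nonconstant on $S_w$, this follows from analyticity. If $a=0$, then $\varrho=1$. In the remaining case $S_w=S\cap a^\perp$. There $\varrho>0$, because $\varrho$ is nonnegative and has nonzero derivative at $a^Tu=0$. This proves the claim.

Now take $\|v\|=1$, and put $\vartheta(w)=\arcsin(|v^Tw|/\|w\|)$. The projection of $w$ onto $v^\perp$ is fair. Comparing $w$ with it in (11) gives

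$$c_-\vartheta(w)\le\mathrm{SP}_v(w)\le\frac{c_+\vartheta(w)}{\pi_0\pi_1},$$

where the case $w\in\mathbb Rv$ follows by continuity.

The lower bound gives $|v^Th_t|\le\rho/c_-$. By Cauchy–Schwarz, $|v^Tw|\le\sqrt k\,\|\alpha\|\rho/c_-$. The upper bound and $\arcsin t\le\pi t/2$ prove the proposition with $L=\pi c_+/(2c_-)$. ∎

### J. Proof of Theorem 10

Assume statement 1. By Theorem 7, we may take $x$ of type A, B or C. Type A already has a Gaussian direction. For types B and C, the signs along an orthonormal triple are pairwise independent. The third sign is independent of the first two jointly, by hypothesis, or trivially if one of those two is constant. So Theorem 5(2) applies.

Conversely, let $x$ be Gaussian with covariance $\Sigma$. By (1), $\ker\Sigma$ contains no nonzero vector orthogonal to the mean. So $x$ is a linear image of type A, or of type C with $\kappa=1$. For each linear attribute, Lemma 6 gives $Z_v=\{w:w^T\Sigma v=0\}$. If $w\in Z_v\cap Z_{v'}$, then $w^Tx$ is uncorrelated with the jointly Gaussian pair $(v^Tx,v'^Tx)$, and hence independent of it. ∎

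### K. Proof of Remark 11 for $p=4$

The only step that needs $p\ge5$ rather than $p\ge4$ is the uniqueness of the eigenline in Step 3 of Appendix C.

Suppose the direction has a continuous density $\varrho$. Up to normalizing factors, we may take $\nu_v$ to have density $\varrho$ on $S_v$, and

$$b(v)=\int_{S_v}u\,\varrho(u)\,du,\qquad W(\Pi)=\int_{S\cap\Pi^\perp}uu^T\varrho(u)\,du .$$

These quantities are continuous. So (7), and with it (a) and (b), holds for every $v$. When $\nu_v=0$, it holds trivially.

For an active $\Pi$ and every unit $v\in\Pi$, the projection of $b(v)$ onto $\Pi^\perp$ is then a nonzero eigenvector of $W(\Pi)$. It varies continuously around the circle, so it stays on one of the two eigenlines. Hence $F(\Pi)$ again depends only on $\Pi$, and the rest of the argument is unchanged. ∎
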